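\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\cm}[1]{\langle #1\rangle}

\title{Optimal perturbation bounds for the extended vertical linear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the perturbation theorem of Wu, Li and Wang for the extended vertical linear complementarity problem (EVLCP) to a bound that is attained for every block matrix with the row $\cW$-property and every norm. The bound holds exactly as long as the perturbation radii preserve that property. We also give a bound that depends on the given vector data and is computed by one linear program. For $M$-matrix blocks and a nonnegative solution, it equals the worst-case error in every component. Finally, we show that for two $M$-matrix blocks the optimal constant is computable in polynomial time in the $1$- and $\infty$-norms, and is NP-hard to approximate within any constant factor in the $p$-norm for every rational $1<p<\infty$.
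\end{abstract}

\section{Introduction}

Given $\bM=(M_0,\ldots,M_k)$ with $M_i\in\R^{n\times n}$ and $\bq=(q_0,\ldots,q_k)$ with $q_i\in\R^n$, the extended vertical linear complementarity problem, EVLCP $(\bM,\bq)$, asks for $x\in\R^n$ with
\begin{equation}\label{evlcp}
\min_{0\le i\le k}\{M_ix+q_i\}=0,
\end{equation}
the minimum being taken componentwise. The case $M_0=I$, $q_0=0$ is the vertical problem (VLCP). If also $k=1$, it is the linear complementarity problem (LCP) \cite{CPS}. By Theorem 17 of \cite{GS}, problem \eqref{evlcp} is uniquely solvable for every $\bq$ exactly when $\bM$ has the \emph{row $\cW$-property}:
\[
\min_i\{M_iz\}\le0\le\max_i\{M_iz\}\ \Longrightarrow\ z=0 .
\]
We ask how far $x$ can be from a solution $y$ of the perturbed problem
\begin{equation}\label{pert}
\min_{0\le i\le k}\{(M_i+\Delta M_i)y+q_i+\Delta q_i\}=0 .
\end{equation}

For the LCP with a $P$-matrix $M$, Chen and Xiang \cite{CX} bounded this distance in terms of
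\[
\beta_p(M)=\max\{\|(I-G+GM)^{-1}G\|_p:\ G=\mathrm{diag}(g),\ g\in[0,1]^n\}.
\]
Wu, Li and Wang \cite{WLW} extended their result to \eqref{evlcp}. To state the extension, let $\cD$ be the set of tuples $D=(D_0,\ldots,D_k)$ of nonnegative diagonal matrices with sum $I$, and put
\[
S_\bM(D)=\sum_iD_iM_i,\qquad \alpha_i=\max_{D\in\cD}\|S_\bM(D)^{-1}D_i\|,\qquad \alpha(w)=\sum_i\alpha_iw_i .
\]
For a block vector or block matrix $\mathbf X$, write $[\mathbf X]=(\|X_0\|,\ldots,\|X_k\|)$.

\begin{lemma}[Theorem 3.2 of \cite{WLW}]\label{old}
Fix a $p$-norm. Let $\bM$ have the row $\cW$-property, and let $\alpha([\bA-\bM])$ and $\alpha([\bB-\bM])$ be at most $\eta<1$. Then EVLCP $(\bA,\bq)$ and EVLCP $(\bB,\tilde\bq)$ have unique solutions $x$ and $y$, and
\begin{equation}\label{oldb}
\|x-y\|\le\frac{\alpha([\bA-\bB])\,\alpha([\tilde\bq])}{(1-\eta)^2}+\frac{\alpha([\bq-\tilde\bq])}{1-\eta}.
\end{equation}
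\end{lemma}

Computable estimates of the $\alpha_i$ are given in \cite{WLW} for two classes. Here $\Lambda_i$ is the diagonal part of $M_i$, and $\cm{M_i}$ is its comparison matrix.
\begin{description}
\item[(C1)] All diagonal entries are positive, and the entrywise maximum $W=\max_i|I-\Lambda_i^{-1}M_i|$ has spectral radius $\rho(W)<1$. Then $\alpha_i\le\|\gamma_i\|$, where $\gamma_i=(I-W)^{-1}\Lambda_i^{-1}$.
\item[(C2)] All $\Lambda_i$ have the same sign pattern, and $\mu_i=\min_j(\cm{M_i}e)_j>0$ for all $i$. Then $\alpha_i\le1/\mu_i$ in the $\infty$-norm.
\end{description}
The same classes appear in the residual error bounds of \cite{ZCX,WW}. Later work includes error bounds for vertical block matrices \cite{NGM} and a new derivation of the Chen--Xiang bounds \cite{WL}. We know of no improvement of \eqref{oldb}. For related constants with two choices per row, Zamani and Hlad\'{\i}k \cite{ZH} and Dussault and Gilbert \cite{DG} showed that the maximum is attained at a vertex. Hardness results for related constants are in \cite{ZH,LLY}. Enclosures for the LCP with interval data are in \cite{AS,AWS}.

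The bound \eqref{oldb} loses accuracy in two ways. It adds the worst cases of the $k+1$ blocks, although a row needs only one active block. It also ignores the slacks $M_ix+q_i$. We remove the first loss by replacing $\alpha(w)$ with
\begin{equation}\label{kappa}
\kappa(w)=\max\Big\{\Big\|S_\bM(D)^{-1}\sum_iD_iu_i\Big\|:\ D\in\cD,\ [\bu]\le w\Big\},\qquad w\in\R^{k+1}_+,
\end{equation}
and the second by solving a comparison problem. Our results are as follows.
\begin{itemize}
\item Perturbations with $[\Delta\bM]\le a$ all preserve the row $\cW$-property if and only if $\kappa(a)<1$. On this whole range we prove a bound that implies \eqref{oldb} and is attained for every $\bM$ and every norm (Theorems \ref{radius} and \ref{main}). It can enlarge the admissible radius by the factor $k+1$ and reduce the two terms of \eqref{oldb} by the factors $(k+1)^2$ and $k+1$.
\item On a class strictly containing (C1) and (C2), one linear program gives a bound that uses the slacks. For $M$-matrix blocks and $x\ge0$, it is the exact worst-case error of the given problem (Theorems \ref{data} and \ref{comp}). Even for the LCP, it can be smaller than the bound of \cite{CX} by an arbitrarily large factor.
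\item For $M$-matrix blocks we compute $\kappa$ exactly in the $1$- and $\infty$-norms. We prove that both restrictions, on the norm and on the signs, are needed unless $\mathrm P=\mathrm{NP}$ (Theorems \ref{lp} and \ref{hard}).
\end{itemize}

Section 2 collects the lemmas. Section 3 contains the absolute bounds and their computation, and Section 4 the relative bounds. Examples are in Section 5 and closing remarks in Section 6.

We use the following notation. The block index $i$ runs over $0,\ldots,k$ and the row index $j$ over $1,\ldots,n$. Inequalities, $|\cdot|$ and $q_+=\max\{q,0\}$ are entrywise. The vector of ones is $e$, and the $e_j$ are the unit vectors. Unless specified, $\|\cdot\|$ is an arbitrary norm on $\R^n$ or its induced matrix norm. A \emph{norming vector} of $z$ is a vector $c$ of dual norm one with $c^Tz=\|z\|$. A $Z$-matrix has nonpositive off-diagonal entries, and an $M$-matrix is a $Z$-matrix with a nonnegative inverse. The matrix $\cm A$ has entries $|a_{jj}|$ on the diagonal and $-|a_{jl}|$ off it. We write $\cV$ for the set of $D\in\cD$ with all entries in $\{0,1\}$, and
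\[
\mathfrak B(a)=\{\bA:\ [\bA-\bM]\le a\}.
\]
Two conditions on $\bM$ will be used.
\begin{description}
\item[(S)] For each $j$, the entries $(M_0)_{jj},\ldots,(M_k)_{jj}$ have a common sign $\sigma_j\in\{-1,1\}$.
\item[(H)] Condition (S) holds, and some $v>0$ satisfies $\cm{M_i}v>0$ for all $i$.
\end{description}

\section{Some lemmas}

\begin{lemma}[Lemma 2.2 of \cite{WLW}]\label{nonsing}
$\bM$ has the row $\cW$-property if and only if $S_\bM(D)$ is nonsingular for all $D\in\cD$.
\end{lemma}

The next lemma is in the spirit of Rohn's convex hull theorem for interval systems \cite{Rohn} and of the vertex results in \cite{ZH,DG}.

\begin{lemma}\label{hull}
Let $\bM$ have the row $\cW$-property, fix $\bu$, and put $z(D)=S_\bM(D)^{-1}\sum_iD_iu_i$. Then every $z(D)$, $D\in\cD$, is a convex combination of the vectors $z(V)$, $V\in\cV$.
\end{lemma}
\begin{proof}
For $V\in\cV$, let $i(j)$ be the index with $(V_{i(j)})_{jj}=1$, and put $\lambda_V=\prod_j(D_{i(j)})_{jj}\ge0$. Multilinearity of the determinant in the rows, together with Cramer's rule, gives
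\[
\det S_\bM(D)=\sum_V\lambda_V\det S_\bM(V),\qquad
\det S_\bM(D)\,z(D)=\sum_V\lambda_V\det S_\bM(V)\,z(V).
\]
All these determinants have the same sign, because $\det S_\bM(\cdot)$ has no zero on the connected set $\cD$. Divide the second identity by the first.
\end{proof}

\begin{lemma}\label{prop}
Let $\bM$ have the row $\cW$-property and let $a,w\in\R^{k+1}_+$.
\begin{description}
\item[(i)] $\kappa$ is nondecreasing, positively homogeneous and subadditive, and
\[
\max_i\alpha_iw_i\le\kappa(w)\le\alpha(w).
\]
\item[(ii)] There are $D\in\cV$ and vectors $z,v_0,\ldots,v_k$ with
\begin{equation}\label{extr}
\|z\|=\kappa(w),\qquad \|v_i\|\le1,\qquad D_iM_iz=w_iD_iv_i\quad\text{for all }i.
\end{equation}
\item[(iii)] If $\kappa(a)<1$, the equation $t=\kappa(w+ta)$ has a unique root $t\ge0$, denoted by $\tau(a;w)$. Every $t\ge0$ with $t\le\kappa(w+ta)$ satisfies $t\le\tau(a;w)$. The root is nondecreasing in $w$, and
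\begin{equation}\label{taub}
\tau(a;w)\le\frac{\kappa(w)}{1-\kappa(a)},
\end{equation}
with equality if $a$ and $w$ are nonnegative multiples of one vector.
\end{description}
\end{lemma}
\begin{proof}
Monotonicity is clear. Write $u_i=w_iv_i$ with $\|v_i\|\le1$. Then $\kappa$ is a maximum of seminorms of $w$, and its value at the $i$th unit vector is $\alpha_i$. This gives (i).

By Lemma \ref{hull}, the maximum in \eqref{kappa} is attained with $D\in\cV$. Multiplying $S_\bM(D)z=\sum_lw_lD_lv_l$ by $D_i$ gives (ii).

By (i), $f(t)=\kappa(w+ta)$ has Lipschitz constant at most $\kappa(a)<1$. So $t-f(t)$ is continuous, strictly increasing and unbounded, and it is nonpositive at $0$. This gives the root, the comparison statement and the monotonicity in $w$. Finally $f(t)\le\kappa(w)+t\kappa(a)$, with equality in the proportional case, which proves the claims about \eqref{taub}.
\end{proof}

The following least-element property is of a classical type \cite{CV}. We include the proof.

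\begin{lemma}\label{least}
Let $Z_0,\ldots,Z_k$ be $Z$-matrices with $Z_iv>0$ for a common $v>0$. For every $\bg$, the equation $\min_i\{Z_iz-g_i\}=0$ has a unique solution $\zeta(\bg)$, and this is the least element of $\{z: Z_iz\ge g_i\text{ for all }i\}$. Moreover, $S_\bZ(D)^{-1}\ge0$ and
\begin{equation}\label{zmax}
\zeta(\bg)\ge S_\bZ(D)^{-1}\sum_iD_ig_i\qquad\text{for all }D\in\cD,
\end{equation}
with equality for some $D\in\cV$. The map $\zeta$ is nondecreasing, positively homogeneous and subadditive, and $\zeta(\bg)\ge0$ whenever $\max_ig_i\ge0$.
\end{lemma}
\begin{proof}
Each $S_\bZ(D)$ is a $Z$-matrix with $S_\bZ(D)v>0$, hence an $M$-matrix \cite{BP}. So $\bZ$ has the row $\cW$-property and $\zeta(\bg)$ is well defined. Any $z$ in the polyhedron satisfies $S_\bZ(D)z\ge\sum_iD_ig_i$, and therefore dominates the right side of \eqref{zmax}. The vector $\zeta(\bg)$ lies in the polyhedron, and it equals that right side when $D$ selects an active block in each row. Thus $\zeta(\bg)$ is the least element, and $\zeta$ is a maximum of nonnegative linear maps. If $\max_ig_i\ge0$, choose $D$ with $\sum_iD_ig_i\ge0$ in \eqref{zmax}.
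\end{proof}

In particular, $\zeta(\bg)$ is found by one linear program: minimize $e^Tz$ over the polyhedron. Unless stated otherwise, $\zeta$ refers to $Z_i=\cm{M_i}$.

\begin{lemma}\label{H}
\begin{description}
\item[(i)] If {\rm(H)} holds, then $\bM$ has the row $\cW$-property, and for all $D\in\cD$ and all $\bu$,
\[
\Big|S_\bM(D)^{-1}\sum_iD_iu_i\Big|\le\zeta(|u_0|,\ldots,|u_k|).
\]
\item[(ii)] If all $M_i$ are $M$-matrices, then {\rm(H)} is equivalent to the row $\cW$-property.
\end{description}
\end{lemma}
\begin{proof}
(i) By (S), $\cm{S_\bM(D)}\ge S_\bZ(D)$. Hence $|S_\bM(D)z|\ge S_\bZ(D)|z|$ for every $z$. Multiplying by $S_\bZ(D)^{-1}\ge0$ shows that $S_\bM(D)$ is nonsingular and, with \eqref{zmax}, gives the inequality.

(ii) Assume the row $\cW$-property, and choose $t$ with $tI-M_i\ge0$ for all $i$. The continuous function $\rho(tI-S_\bM(D))$ is less than $t$ when $D_0=I$. It never equals $t$, since $S_\bM(D)$ would then be singular by the Perron--Frobenius theorem. So every $S_\bM(D)$ is an $M$-matrix. The solution $v$ of $\min_i\{M_iv-e\}=0$ has the form $S_\bM(D)^{-1}e>0$ and satisfies $M_iv\ge e$.
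\end{proof}

The last lemma does not need the row $\cW$-property. For related existence tests for the LCP, see \cite{AWS}.

\begin{lemma}\label{box}
Assume {\rm(S)}. Let $x$ solve \eqref{evlcp} and put $r_i=M_ix+q_i$. If $z\ge0$ and
\[
\cm{M_i}z+r_i\ge|\Delta M_i|(|x|+z)+|\Delta q_i|\qquad\text{for all }i,
\]
then \eqref{pert} has a solution $y$ with $|y-x|\le z$.
\end{lemma}
\begin{proof}
For $\xi\in[-1,1]^n$, put $y=x+h$ with $h_j=\sigma_jz_j\xi_j$. The left side of \eqref{pert} is
\[
F(\xi)=\min_i\{M_ih+r_i+u_i\},\qquad u_i=\Delta M_iy+\Delta q_i,\qquad |u_i|\le\cm{M_i}z+r_i .
\]
If $\xi_j=1$, then $(M_ih)_j\ge(\cm{M_i}z)_j$ for all $i$, so $F_j(\xi)\ge0$. If $\xi_j=-1$, then $(M_ih)_j\le-(\cm{M_i}z)_j$, and an index $i$ with $(r_i)_j=0$ shows that $F_j(\xi)\le0$. A continuous map with these signs on opposite faces of the cube has a zero, by the Poincar\'e--Miranda theorem \cite{Kulpa}.
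\end{proof}

\section{Perturbation bounds}

In Subsections 3.1 and 3.2, $\bM$ has the row $\cW$-property. The functions $\kappa$ and $\tau$ always belong to $\bM$, and $a,b,d,\delta,\pi$ denote vectors in $\R_+^{k+1}$.

\subsection{The optimal framework for EVLCP}

We first find the exact range in which a bound like \eqref{oldb} can hold. The rank-one perturbations below adapt those of the Gastinel--Kahan and Rigal--Gaches theorems for linear systems (see Chapters 6 and 7 of \cite{Higham}).

\begin{theorem}\label{radius}
If $\kappa(a)<1$, every $\bA\in\mathfrak B(a)$ has the row $\cW$-property. If $\kappa(a)\ge1$, some EVLCP $(\bA,\bq)$ with $\bA\in\mathfrak B(a)$ has two distinct solutions.
\end{theorem}
\begin{proof}
Let $\bA\in\mathfrak B(a)$ and $S_\bA(D)z=0$. Then $z=S_\bM(D)^{-1}\sum_iD_i(M_i-A_i)z$, so $\|z\|\le\kappa(a)\|z\|$. If $\kappa(a)<1$, this forces $z=0$, and Lemma \ref{nonsing} applies.

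If $\kappa(a)\ge1$, take $D,z,v_i$ from \eqref{extr} with $w=a$, and a norming vector $c$ of $z$. Put $A_i=M_i-a_iv_ic^T/\kappa(a)$. Then $\bA\in\mathfrak B(a)$ and $D_iA_iz=0$ for all $i$. With $q_i=(-A_iz)_+$, both $q_i$ and $A_iz+q_i$ are nonnegative and are annihilated by $D_i$. So $0$ and $z\ne0$ are both solutions.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{main}
Let $\kappa(a)<1$ and $\bA\in\mathfrak B(a)$, and let $x$ be the solution of EVLCP $(\bA,\bq)$. Let $y$ be any solution of any EVLCP $(\bB,\tilde\bq)$ with $[\bA-\bB]\le d$ and $[\bq-\tilde\bq]\le\delta$.
\begin{description}
\item[(i)] We have
\begin{equation}\label{b1}
\|x-y\|\le\tau\big(a;\ \delta+\|y\|d\big).
\end{equation}
\item[(ii)] Suppose also that $\bB\in\mathfrak B(b)$ with $\kappa(b)<1$, and that $[\tilde\bq-\bq^0]\le\pi$ for some $\bq^0$ with $\min_iq_i^0=0$, for instance $\bq^0=0$. Then $\|y\|\le\tau(b;\pi)$ and
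\begin{equation}\label{b2}
\|x-y\|\le\tau\big(a;\ \delta+\tau(b;\pi)d\big)
\le\frac{\kappa(d)\,\kappa(\pi)}{(1-\kappa(a))(1-\kappa(b))}+\frac{\kappa(\delta)}{1-\kappa(a)} .
\end{equation}
\item[(iii)] For every $\bM$, every $a$ with $\kappa(a)<1$, all $d,\delta$ and every $y\in\R^n$, there are data $\bA,\bB,\bq,\tilde\bq$ as above for which \eqref{b1} is an equality.
\item[(iv)] For every $\bM$, if $a,b,\delta,\pi$ are nonnegative multiples of one vector, $\kappa(a)<1$, $b\le a$ and $d=a-b$, there are data for which all three inequalities concluded in {\rm(ii)} are equalities.
\end{description}
\end{theorem}
\begin{proof}
(i) Fix a row $j$. The numbers $(A_ix+q_i-B_iy-\tilde q_i)_j$ include a nonpositive one, at a block active for $x$, and a nonnegative one, at a block active for $y$. Hence $\sum_iD_i(A_ix+q_i-B_iy-\tilde q_i)=0$ for some $D\in\cD$. Equivalently,
\[
S_\bM(D)(x-y)=\sum_iD_iu_i,\qquad u_i=(M_i-A_i)(x-y)+(B_i-A_i)y+\tilde q_i-q_i .
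\]
So $t=\|x-y\|$ satisfies $t\le\kappa(\delta+\|y\|d+ta)$, and Lemma \ref{prop}(iii) gives \eqref{b1}.

(ii) The zero vector solves EVLCP $(\bB,\bq^0)$. Applying (i) to $(\bB,\tilde\bq)$ and $(\bB,\bq^0)$ gives $\|y\|\le\tau(b;\pi)$. Insert this in \eqref{b1}, and then use \eqref{taub} and subadditivity.

(iii) Put $w=\delta+\|y\|d$ and $t=\tau(a;w)$. Take $D,z,v_i$ from \eqref{extr} for the vector $w+ta$, so that $\|z\|=t$. Let $c$ and $c'$ be norming vectors of $z$ and $y$. For $L>0$, define
\begin{gather*}
A_i=M_i-a_iv_ic^T,\qquad B_i=A_i+d_iv_i(c')^T,\\
\tilde q_i=-B_iy+L(I-D_i)e,\qquad q_i=\tilde q_i-\delta_iv_i .
\end{gather*}
These data satisfy the norm constraints, and $y$ solves EVLCP $(\bB,\tilde\bq)$. For $x=y+z$ we get
\[
A_ix+q_i=M_iz-(w_i+ta_i)v_i+L(I-D_i)e .
\]
By \eqref{extr}, this vanishes in the rows selected by $D_i$. For large $L$ it is positive in the other rows. So $x$ solves EVLCP $(\bA,\bq)$, and $\|x-y\|=t$.

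(iv) Write $a=\lambda w$, $b=\lambda'w$, $\delta=\nu w$ and $\pi=\nu'w$, with $w\ge0$ and nonnegative coefficients satisfying $\lambda'\le\lambda$. Put $\theta=\kappa(w)$. Take $D,z,v_i$ from \eqref{extr} and a norming vector $c$ of $z$, and define
\begin{gather*}
A_i=M_i-a_iv_ic^T,\qquad B_i=M_i-b_iv_ic^T,\\
q_i^0=L(I-D_i)e,\qquad \tilde q_i=q_i^0-\pi_iv_i,\qquad q_i=\tilde q_i-\delta_iv_i .
\end{gather*}
Then $D_iA_iz=(1-\lambda\theta)w_iD_iv_i$ and $D_iB_iz=(1-\lambda'\theta)w_iD_iv_i$. As in (iii), for large $L$ the solutions are
\[
x=\frac{\nu+\nu'}{1-\lambda\theta}\,z,\qquad y=\frac{\nu'}{1-\lambda'\theta}\,z .
\]
Therefore $\|y\|=\tau(b;\pi)$ and
\[
\|x-y\|=\frac{(\lambda-\lambda')\nu'\theta^2}{(1-\lambda\theta)(1-\lambda'\theta)}+\frac{\nu\theta}{1-\lambda\theta},
\]
which is the last expression in \eqref{b2}.
\end{proof}

\begin{remark}
Take $a=[\bA-\bM]$, $b=[\bB-\bM]$ and $\bq^0=0$. Since $\kappa\le\alpha$, \eqref{b2} implies Lemma \ref{old}. For the VLCP, the choice $q_i^0=(\tilde q_i)_+$ implies Theorem 3.3 of \cite{WLW}, and for the LCP it gives Theorem 2.8 of \cite{CX}. By (iii), no bound for the EVLCP that depends only on $\bM,a,d,\delta$ and $y$ can be smaller than \eqref{b1}. By Theorem \ref{radius}, the condition $\kappa(a)<1$ cannot be relaxed.
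\end{remark}

\begin{remark}
Lemma \ref{prop}(i) gives $\alpha\le(k+1)\kappa$, and this factor occurs. If all $M_i=I$ and the norm is $\|\cdot\|_\infty$, then $\kappa(w)=\max_iw_i$, whereas $\alpha(w)=\sum_iw_i$. When the norms of the data are the same in all blocks, the admissible radius grows by the factor $k+1$, and the two numerators in \eqref{oldb} shrink by $(k+1)^2$ and $k+1$. For $k\ge1$, the new bound also stays bounded as $\eta\to1$.
\end{remark}

\subsection{Computation of $\kappa(w)$}

We write $\kappa_p$ for $\kappa$ in the $p$-norm, and treat the tractable and intractable cases in turn.

\subsubsection{Case 1: linear programming}

Under (H), put
\[
\hat\kappa(w)=\|\zeta(w_0e,\ldots,w_ke)\|_\infty .
\]

\begin{theorem}\label{lp}
\begin{description}
\item[(i)] If {\rm(H)} holds, then $\kappa_\infty(w)\le\hat\kappa(w)$.
\item[(ii)] If all $M_i$ are $M$-matrices, then {\rm(H)} holds, and
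\[
\kappa_\infty(w)=\hat\kappa(w),\qquad
\kappa_1(w)=\max_{j_0,\ldots,j_k}\|\zeta(w_0e_{j_0},\ldots,w_ke_{j_k})\|_1 .
\]
These values require one and $n^{k+1}$ linear programs, respectively.
\item[(iii)] Each of {\rm(C1)} and {\rm(C2)} implies {\rm(H)}. Under {\rm(C1)}, $\hat\kappa(w)\le\|\sum_iw_i\gamma_i\|_\infty$. Under {\rm(C2)}, $\hat\kappa(w)\le\max_iw_i/\mu_i$.
\end{description}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{H}(i) and $|u_i|\le w_ie$.

In (ii), (H) holds by Lemma \ref{H}(ii). For the $1$-norm, convexity allows us to take $u_i=\pm w_ie_{j_i}$ in \eqref{kappa}, and Lemma \ref{H}(i) gives the upper bound. Since $\bZ=\bM$, the equality case of \eqref{zmax} shows that every $\zeta(\bg)$ with $[\bg]\le w$ is one of the vectors in \eqref{kappa}. This gives both lower bounds.

For (iii), assume (C1) and let $\bg\ge0$. The vector $z=\sum_l\gamma_lg_l\ge0$ satisfies $\cm{M_i}z\ge\Lambda_i(I-W)z=\Lambda_i\sum_l\Lambda_l^{-1}g_l$. Hence
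\begin{equation}\label{c1}
\cm{M_i}\sum_l\gamma_lg_l\ge g_i\qquad\text{for all }i.
\end{equation}
Taking all $g_l=e$ gives (H). Taking $g_l=w_le$ gives the estimate, by the least-element property. Under (C2), use $v=e$ and the feasible vector $(\max_iw_i/\mu_i)e$.
\end{proof}

So $\hat\kappa(w)$ never exceeds the estimates $\sum_iw_i\|\gamma_i\|_\infty$ and $\sum_iw_i/\mu_i$ of \cite{WLW}. Example \ref{hjb} satisfies (H) but neither (C1) nor (C2).

\subsubsection{Case 2: other norms and other signs}

For the LCP with an $M$-matrix, $\beta_p(M)=\|M^{-1}\|_p$ for every $p$ \cite{CX}. For two $M$-matrix blocks the situation is different. To \emph{approximate $X$ within $C$} means to return a number in $[X,CX]$.

\begin{theorem}\label{hard}
\begin{description}
\item[(i)] Fix a rational $p\in(1,\infty)$ and $C\ge1$. It is NP-hard to approximate $\kappa_p(1,1)$, or $\alpha_0$, within $C$. This holds even when $k=1$ and $M_0,M_1$ are triangular, strictly row diagonally dominant $M$-matrices.
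\item[(ii)] Fix $p\in[1,\infty]$ and $\varepsilon\in(0,1)$. For $\bM=(I,M)$, it is NP-hard to approximate $\kappa_p(0,1)=\beta_p(M)$ within $2^{n^{1-\varepsilon}}$. This holds even when $M$ is unit triangular with entries in $\{0,\pm1\}$.
\end{description}
\end{theorem}
\begin{proof}
Consider a graph with $m$ edges and no isolated vertices. Orient its edges arbitrarily, and let $\mc\in[m/2,m]$ be the size of a maximum cut. There is a constant $c_0>1$ such that approximating $\mc$ within $c_0$ is NP-hard \cite{PY,ALMSS}. We may assume that $m$ exceeds any fixed constant. In both parts we amplify the gap by a product construction, as is done for matrix norms in \cite{BV}.

(i) Put $p'=p/(p-1)$. We build a random walk in which every node has two controls, $0$ and $1$. A \emph{cell} has a root, a node for each vertex, and two exits $(f,0)$, $(f,1)$ for each edge $f$. Under either control, the root moves to vertex $u$ with probability $\deg(u)/(2m)$. Under control $i$, vertex $u$ picks an incident edge $f$ uniformly. It moves to $(f,i)$ if it is the tail of $f$, and to $(f,1-i)$ if it is the head.

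The controls at the vertices define a cut. The two exits of a cut edge are reached with probabilities $1/m$ and $0$, in some order. Those of an uncut edge are each reached with probability $1/(2m)$. Since $2^{p'}>2$, the largest $p'$-norm of the exit distribution is
\[
\theta=\frac{Y^{1/p'}}{2m}\ge\frac1{2m},\qquad Y=2m+(2^{p'}-2)\,\mc .
\]
Starting from one cell, form $h$ levels by making each exit the root of a new cell. Call the exits of the last level \emph{leaves}, and let $n_0$ be the total number of nodes. Different cells have independent controls. By induction on $h$, the largest $p'$-norm of the distribution $\omega$ on the leaves is $\theta^h$.

Add $R=\big(2^{2h+1}(2m)^h(n_0+1)\big)^{\lceil p\rceil}$ \emph{sources}, each moving to the top root with probability one, and put $n=n_0+R$. Let $P_i$ be the transition matrix under control $i$, with zero rows at the leaves. Both $P_i$ are strictly triangular in a common ordering. Define
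\[
M_i=\Lambda\big(I-\tfrac12P_i\big),
\]
where $\Lambda$ is diagonal, with entry $1$ at the leaves and $n$ elsewhere. These matrices are of the stated type, and for fixed $h$ they have polynomial size.

For $D\in\cV$ and $P=D_0P_0+D_1P_1$, we have $S_\bM(D)^{-1}=Q\Lambda^{-1}$ with $Q=\sum_{t\ge0}(P/2)^t$. The walk never revisits a node, so the entries of $Q$ lie in $[0,1]$. Split $Q\Lambda^{-1}$ into three parts.
\begin{itemize}
\item The non-leaf columns have entries at most $1/n$, so this part has $p$-norm at most $1$.
\item The part with non-source rows and leaf columns has $p$-norm at most $n_0$.
\item The part with source rows and leaf columns is $2^{-2h-1}e\omega^T$. Its largest $p$-norm over all controls is $\Gamma=2^{-2h-1}R^{1/p}\theta^h\ge n_0+1$.
\end{itemize}
Thus $\|S_\bM(D)^{-1}\|_p\le2\Gamma$ on $\cV$, and Lemma \ref{hull} gives $\alpha_0,\alpha_1\le2\Gamma$. Optimal controls, with control $0$ at the leaves, show that $\alpha_0\ge\Gamma$. Hence
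\[
\Gamma\le\alpha_0\le\kappa_p(1,1)\le4\Gamma .
\]
An approximation of either constant within $C$ therefore determines $Y$ within $(4C)^{p'/h}$. Since $Y\le2^{p'+1}\mc$, a sufficiently large constant $h$ determines $\mc$ within $c_0$. The roots involved need only be evaluated to a fixed relative accuracy.

(ii) We use the encoding of cuts by a bilinear form from \cite{AN}. Build an acyclic network with hubs $o_0,\ldots,o_h$ and one \emph{stage} between each pair of consecutive hubs. A stage has a node for each vertex and nodes $f^+,f^-$ for each edge $f$. Arcs of weight $1$ lead from the entering hub to every vertex node, and from every $f^\pm$ to the next hub. For $f=(u,u')$, the arc $u\to f^\pm$ has weight $\pm1$ and the arc $u'\to f^\pm$ has weight $\mp1$.

Let $T$ be the weighted adjacency matrix, which has order $n\le6mh$, and let $M=I-T$. Then
\[
(I-G+GM)^{-1}G=\sum_{t\ge0}(GT)^tG .
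\]
An entry of this matrix is a sum over the paths between two nodes. Each path contributes the product of its arc weights and of the numbers $g_j$ at its nodes. The sum factors at the hubs. Apart from the hub weights, a complete stage contributes
\begin{equation}\label{stage}
\sum_{f=(u,u')}(g_{f^+}-g_{f^-})(g_u-g_{u'}).
\end{equation}
Maximizing the modulus over the $g_{f^\pm}$ gives $\sum_f|g_u-g_{u'}|$. By convexity, the maximum of this sum over the vertex weights is $\mc$. So the $(o_0,o_h)$ entry can equal $\mc^h$. Any entry involves at most $h$ complete stages and at most two incomplete ones, and an incomplete stage has at most $4m$ paths. Therefore
\[
\mc^h\le\beta_p(M)\le16m^2n\,\mc^h .
\]
Take $h=(6m)^{\lceil2/\varepsilon\rceil}$, so that $n^{1-\varepsilon}/h\le1/(6m)$. An approximation of $\beta_p(M)$ within $2^{n^{1-\varepsilon}}$ determines $\mc$ within $(16m^2n\,2^{n^{1-\varepsilon}})^{1/h}$. This factor tends to $1$ as $m\to\infty$.
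\end{proof}

\begin{remark}
The instances in (i) satisfy both (C1) and (C2), and those in (ii) satisfy (C1). For the matrices in (ii), the Neumann series gives $1\le\beta_p(M)\le2^{n-1}$, so the exponent $1-\varepsilon$ cannot be raised to $1$.
\end{remark}

\begin{remark}
Zamani and Hlad\'{\i}k \cite{ZH} conjectured that the condition number
\[
\max_{\|\xi\|_\infty\le1}\|(A-\mathrm{diag}(\xi))^{-1}\|_2
\]
of an absolute value equation is NP-hard to compute. The proof of (ii) confirms this, even for approximation within $2^{n^{1-\varepsilon}}$. Indeed, for $A=2I-T$ the inverse is $\sum_t(GT)^tG$, where $g_j=1/(2-\xi_j)$ ranges over $[1/3,1]$. The maximum modulus of \eqref{stage} becomes $\frac49\mc$, which exceeds $1$ for $m\ge5$. The rest of the argument is unchanged.
\end{remark}

\subsection{The worst case for given data}

Theorem \ref{main} is optimal when $\bq$ is free. For a given $\bq$, the slacks allow a smaller bound. In this subsection the norm is $\|\cdot\|_\infty$, $x$ solves \eqref{evlcp}, and $r_i=M_ix+q_i$. Call a perturbation \emph{admissible} if $[\Delta\bM]\le a$ and $[\Delta\bq]\le\delta$. Define the polyhedron
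\[
\Omega=\big\{(z,s)\in\R^n\times\R:\ z\ge0,\ \ |x|+z\le se,\ \ \cm{M_i}z+r_i\ge(\delta_i+sa_i)e\ \text{ for all }i\big\}.
\]

\begin{theorem}\label{data}
\begin{description}
\item[(i)] Assume only {\rm(S)}, and let $(z,s)\in\Omega$. For every admissible perturbation, \eqref{pert} has a solution $y$ with $|y-x|\le z$.
\item[(ii)] Assume {\rm(H)} and $\theta:=\hat\kappa(a)<1$. Then $\Omega$ has a least element $(z^*,s^*)$, obtained by minimizing $e^Tz+s$. For every admissible perturbation, \eqref{pert} has a unique solution $y$, and
\[
|y-x|\le z^*,\qquad \|z^*\|\le\frac{\hat\kappa(\delta+\|x\|a)}{1-\theta}.
\]
\item[(iii)] Under the assumptions of {\rm(ii)}, let all $M_i$ be $M$-matrices. If $x\ge0$ or $a=0$, some admissible perturbation gives $y-x=z^*$. For arbitrary $x$, some admissible perturbation gives $\|y-x\|\ge\frac{1-\theta}{1+\theta}\|z^*\|$.
\end{description}
\end{theorem}
\begin{proof}
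(i) We have $|\Delta M_i|(|x|+z)+|\Delta q_i|\le(sa_i+\delta_i)e$, so Lemma \ref{box} applies.

(ii) For $s\ge0$, let $z(s)=\zeta(\bg)$ with $g_i=(\delta_i+sa_i)e-r_i$. Since $\min_ir_i=0$, Lemma \ref{least} shows that $z(s)\ge0$. It also shows that $z(s)$ is nondecreasing and that
\begin{equation}\label{lip}
\|z(s)-z(s')\|\le\theta|s-s'| .
\end{equation}
So $\phi(s)=\big\||x|+z(s)\big\|$ is a contraction of $[0,\infty)$. Let $s^*$ be its fixed point and $z^*=z(s^*)$. Then $(z^*,s^*)\in\Omega$. Any $(z,s)\in\Omega$ satisfies $z\ge z(s)$, and hence $s\ge\phi(s)$. This gives $s\ge s^*$ and then $z\ge z^*$.

The solution $y$ is unique by Theorems \ref{radius} and \ref{lp}(i), so (i) gives $|y-x|\le z^*$. Finally, $r_i\ge0$ and $s^*\le\|x\|+\|z^*\|$ yield
\[
\|z^*\|\le\hat\kappa(\delta+s^*a)\le\hat\kappa(\delta+\|x\|a)+\theta\|z^*\| .
\]

(iii) By \eqref{lip}, $s\mapsto\|x+z(s)\|$ is also a contraction. Let $s'$ be its fixed point, put $y=x+z(s')$, and let $c$ be a norming vector of $y$. The perturbation $\Delta M_i=-a_iec^T$, $\Delta q_i=-\delta_ie$ is admissible, and
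\[
(M_i+\Delta M_i)y+q_i+\Delta q_i=M_iz(s')+r_i-(\delta_i+s'a_i)e .
\]
Since $M_i=\cm{M_i}$, the minimum over $i$ is zero. So $y$ solves \eqref{pert}.

If $x\ge0$, the two contractions coincide and $s'=s^*$. If $a=0$, then $z(s)$ is constant. In both cases $y-x=z^*$. In general, $s^*$ and $s'$ differ from $\|x\|$ by at most $\|z^*\|$ and $\|z(s')\|$, respectively. So \eqref{lip} gives $\|z^*\|-\|z(s')\|\le\theta(\|z^*\|+\|z(s')\|)$, which is the last claim.
\end{proof}

\begin{remark}
Every solution of a VLCP is nonnegative, and with $a_0=\delta_0=0$ the perturbed problem is again a VLCP. Thus, for every VLCP with $M$-matrix blocks and the row $\cW$-property, $z^*$ is the exact worst-case error on the whole range $\kappa_\infty(a)<1$ of Theorem \ref{radius}. Part (i) can apply beyond this range, as Example \ref{lcp} shows.
\end{remark}

\section{Relative perturbation bounds}

In this section $x\ne0$ solves \eqref{evlcp} and $r_i=M_ix+q_i$. We begin with normwise perturbations in an arbitrary norm.

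\begin{theorem}\label{rel}
Let $\bM$ have the row $\cW$-property. Put $a_i=\epsilon_i\|M_i\|$ and suppose $0<\theta:=\kappa(a)<1$. If $[\Delta\bM]\le a$ and $[\Delta\bq]\le\|x\|a$, then \eqref{pert} has a unique solution $y$, and
\[
\frac{\|x-y\|}{\|x\|}\le\frac{2\theta}{1-\theta}.
\]
For every such $\bM$ and $a$, equality holds for some $\bq$ and some perturbation.
\end{theorem}
\begin{proof}
Apply Theorem \ref{main}(i) with $\bA=\bM+\Delta\bM$ and $\bB=\bM$, so that the roles of $x$ and $y$ are exchanged. It gives $\|x-y\|\le\tau(a;2\|x\|a)=2\theta\|x\|/(1-\theta)$. For equality, use Theorem \ref{main}(iv) with $b=0$, $\pi=a$ and $\delta=\theta a$. The unperturbed solution then has norm $\theta$, and the two solutions are at distance $2\theta^2/(1-\theta)$.
\end{proof}

\begin{remark}
Theorem 4.1 of \cite{WLW} has $\eta=\alpha(a)\ge\theta$ in place of $\theta$. It assumes $\|\Delta q_i\|\le\epsilon_i\|(-q_i)_+\|$ in a $p$-norm. This implies our assumption, because $(-q_i)_+\le|M_ix|$.
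\end{remark}

For entrywise perturbations we can again use the slacks.

\begin{theorem}\label{comp}
Assume {\rm(S)}, and let $|\Delta M_i|\le E_i$ and $|\Delta q_i|\le f_i$. Suppose that $(\cm{M_i}-E_i)v>0$ for all $i$ and a common $v>0$. Let $z^*$ be the least solution of
\[
(\cm{M_i}-E_i)z\ge E_i|x|+f_i-r_i\qquad\text{for all }i.
\]
\begin{description}
\item[(i)] Problem \eqref{pert} has a unique solution $y$, and $|y-x|\le z^*$.
\item[(ii)] If all $M_i$ are $M$-matrices and $x\ge0$, then $y-x=z^*$ for $\Delta M_i=-E_i$, $\Delta q_i=-f_i$. Hence the largest relative error is exactly $\|z^*\|_p/\|x\|_p$ for every $p\in[1,\infty]$.
\end{description}
\end{theorem}
\begin{proof}
Lemma \ref{least}, applied to $Z_i=\cm{M_i}-E_i$, shows that $z^*$ exists and is nonnegative. The $Z_i$ have positive diagonals, so the perturbation preserves the signs of the diagonal entries. Also $\cm{M_i+\Delta M_i}\ge Z_i$. Thus $\bM+\Delta\bM$ satisfies (H), and $y$ is unique. Lemma \ref{box} with $z=z^*$ proves (i). In (ii),
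\[
(M_i-E_i)(x+z^*)+q_i-f_i=Z_iz^*-(E_ix+f_i-r_i),
\]
and the minimum over $i$ is zero by Lemma \ref{least}.
\end{proof}

\begin{remark}
Theorem 4.2 of \cite{WLW} assumes (C1), $E_i=\epsilon_i|M_i|$, $f_i=\epsilon_i(-q_i)_+$ and $\hat\eta=\sum_i\|\gamma_i\|_\infty\|E_i\|_\infty<1$. It bounds the relative error by $2\sum_i\|\gamma_iE_i\|_\infty/(1-\hat\eta)$. Theorem \ref{comp} implies this bound. Put $K=\sum_i\gamma_iE_i$, so that $\|K\|_\infty\le\hat\eta$. For $\bg\ge0$, the vector $z=(I-K)^{-1}\sum_l\gamma_lg_l\ge0$ equals $\sum_l\gamma_l(E_lz+g_l)$, so \eqref{c1} gives $(\cm{M_i}-E_i)z\ge g_i$. The choice $g_i=e$ supplies $v$. Since $f_i\le E_i|x|$, the choice $g_i=2E_i|x|$ gives
\[
\frac{\|z^*\|_\infty}{\|x\|_\infty}\le\frac{2\|K\|_\infty}{1-\|K\|_\infty}.
\]
The closest earlier exact result is that of Alefeld and Sch\"afer \cite{AS}, who obtain an optimal enclosure for the LCP when all matrices in the interval are $M$-matrices. Theorem \ref{comp} allows any number of blocks, and perturbations that destroy the sign pattern.
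\end{remark}

\section{Numerical examples}

All examples use the $\infty$-norm, and all values come from closed formulas.

\begin{example}
We take the data of Example 5.1 in \cite{WLW}:
\[
M_0=\begin{bmatrix}3&-2\\-4&5\end{bmatrix},\qquad M_1=\begin{bmatrix}4&-4\\-1&2\end{bmatrix},\qquad q_0=q_1=-e,\qquad x=(9/4,\ 2)^T .
\]
Relative perturbations of size $\epsilon$ correspond to $a=\epsilon(9,8)$ and $\delta=\epsilon(1,1)$. The four matrices $S_\bM(D)^{-1}$, $D\in\cV$, are
\[
\frac17\begin{bmatrix}5&2\\4&3\end{bmatrix},\quad
\frac14\begin{bmatrix}2&4\\1&4\end{bmatrix},\quad
\frac14\begin{bmatrix}5&4\\4&4\end{bmatrix},\quad
\frac14\begin{bmatrix}2&2\\1&3\end{bmatrix},
\]
for the block choices $(0,0)$, $(1,1)$, $(1,0)$ and $(0,1)$. Hence
\[
\kappa(w)=\max\{\tfrac32w_1,\ w_0+\tfrac54w_1\},\qquad \alpha(w)=w_0+\tfrac32w_1 .
\]
The least element of $\Omega$ is
\[
s^*=\frac{9(1+\epsilon)}{4(1-19\epsilon)},\qquad z^*=\epsilon\big(\tfrac94+19s^*,\ 2+17s^*\big)^T .
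\]
So the worst relative error is exactly $20\epsilon/(1-19\epsilon)$ for all $\epsilon<1/19$. Inequality (4.2) of \cite{WLW} bounds it by $\alpha(a+\delta/\|x\|)/(1-\alpha(a))$. Table 1 evaluates that bound with the estimates $\|\gamma_0\|=8/3$, $\|\gamma_1\|=15/4$ used there, and also with the exact $\alpha_i$.

\begin{table}[htb]\centering
\begin{tabular}{lccc}\hline
$\epsilon$&\cite{WLW} with $\|\gamma_i\|$&\cite{WLW} with exact $\alpha_i$&Theorem \ref{data} (exact)\\\hline
0.0001&0.0057&0.0022&0.0020\\
0.01&1.2359&0.2799&0.2469\\
0.02&--&0.7625&0.6452\\
0.04&--&5.5278&3.3333\\
0.05&--&--&20\\\hline
\end{tabular}
\caption{Bounds on the relative error. A dash means that the bound does not apply.}
\end{table}
\end{example}

\begin{example}\label{lcp}
For $L>0$, consider the LCP with
\[
M=\begin{bmatrix}1&-L\\0&1\end{bmatrix},\qquad q=(-1,1)^T,\qquad x=(1,0)^T,
\]
and let $\|\Delta M\|=\|\Delta q\|=\epsilon$. Here $\beta_\infty(M)=1+L$. The bounds of \cite{CX,WLW} require $\epsilon<1/(1+L)$ and are at least $(1+L)\epsilon$.

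Put $t=2\epsilon/(1-\epsilon)$ and $a=\delta=(0,\epsilon)$. For $\epsilon\le1/3$, the point $z=(t,0)^T$, $s=1+t$ lies in $\Omega$. By Theorem \ref{data}(i), the perturbed problem has a solution within $t$ of $x$, whatever $L$ is. This solution is unique when $\epsilon<1/(1+L)$. The distance $t$ is attained by $\Delta M=-\epsilon e_1e_1^T$, $\Delta q=-\epsilon e_1$. The improvement factor is therefore unbounded, already for $n=2$ and $k=1$.
\end{example}

\begin{example}\label{hjb}
Consider the Hamilton--Jacobi--Bellman equation
\[
\min_i\{-t_iu_{\xi_1\xi_1}-(1-t_i)u_{\xi_2\xi_2}-f_i\}=0
\]
on the unit square with zero boundary values. The numbers $t_i\in(0,1)$ are not all equal, and $f_i\ge0$. The five-point scheme with mesh width $h$ gives $M$-matrices $M_i$. For small $h$, (C2) fails because some row sums vanish, and (C1) fails because
\[
\rho(W)=(1+\max_it_i-\min_it_i)\cos(\pi h)>1 .
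\]
However, the grid function $v=\frac12\big(\xi_1(1-\xi_1)+\xi_2(1-\xi_2)\big)$ satisfies $M_iv\ge e$ and $0<v\le e/4$. So (H) holds, and $\kappa(w)\le\frac14\max_iw_i$ for all $h$ and $k$.

Each $M_i$ has the eigenvalue $4h^{-2}\sin^2(\pi h/2)\le\pi^2$, so $\alpha_i\ge\|M_i^{-1}\|\ge\pi^{-2}$. A common radius for the blocks must thus be below $\pi^2/(k+1)$ in Lemma \ref{old}, while Theorem \ref{main} admits every radius below $4$. Since $x\ge0$, Theorem \ref{data} gives the exact worst-case error at every grid point.
\end{example}

\section{Conclusion}

The function $\kappa$ determines both the perturbation radii that preserve the row $\cW$-property and the best bound for the EVLCP that is uniform in the vector data. Under (H), a linear program gives a bound adapted to the given data, and this bound is exact for $M$-matrix blocks with a nonnegative solution. For solutions with negative components, we have shown that its norm is within the factor $(1+\theta)/(1-\theta)$ of the worst case, and we leave the exact value open. Unless $\mathrm P=\mathrm{NP}$, the efficient computation of $\kappa$ extends neither to rational $p\in(1,\infty)$ nor to general sign patterns, even up to a constant factor.

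\end{document}
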